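# TIGHT APPROXIMATION LOWER BOUNDS FOR ONE-PASS INCREMENTAL METRIC BIPARTITE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In incremental metric bipartite matching, requests arrive one at a time and must be kept matched to $n$ fixed servers at low cost. Seth et al. recently gave a constant-factor algorithm with fast insertions, but it retains up to $n^2$ distances. We ask how much accuracy is possible with less memory. In our model, the distances from a request to the servers can be read only when it arrives, and the distances among servers only before the first arrival.

We prove that approximation ratio $5-\varepsilon$ requires more than $n^{1.001}$ bits, and that ratio $3-\varepsilon$ requires $n^{2-o(1)}$ bits. Both bounds are unconditional. They hold for randomized algorithms with unlimited running time that only have to output the final perfect matching. Neither constant can be raised: for polynomially bounded integer distances and inputs fixed in advance, the infimum of the ratios achievable with $n^{1+\delta}$ bits is exactly $5$ for $0<\delta<0.001$ and exactly $3$ for $1/2<\delta<1$.

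## 1 INTRODUCTION

A dispatch system with a fixed fleet computes the distance from each new request to every vehicle and then revises its assignment. The same computation maintains a 1-Wasserstein transport plan between a stream of samples and a reference set. Seth et al. showed that, in any metric, an $O(1/\delta^{0.631})$-approximate assignment can be maintained in $\widetilde O(n^{1+\delta})$ amortized time per request. This is close to the time needed to read the new distances.

Memory is a different matter. Their algorithm stores a sorted list of servers for every request and returns to the distances of old requests when it reassigns them. It therefore needs up to quadratic space, or the ability to recompute old distances. If old distances are available for free, the Hungarian algorithm finds an exact solution in near-linear space. We study the case in which they are not.

> *How well can requests be matched to servers by an algorithm that cannot afford to remember their distances?*

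**Problem 1 (One-Pass Incremental Metric Bipartite Matching)** *A set $S$ of $n$ servers and a sequence of at most $n$ requests lie in a metric space with distances in $\{0,1,\dots,\Delta\}$. Several of them may share a location. The input is fixed in advance. The algorithm first reads all server–server distances. When request $r$ arrives, it reads the row $(d(r,s))_{s\in S}$. After preprocessing and after each arrival, it retains at most $\mu$ bits. When asked, it must output a matching of the requests seen so far to distinct servers.*

This is the vertex-arrival streaming model for metric costs, with preprocessing allowed. Request–request distances are not supplied. They do not enter the objective, and the algorithm of Seth et al. does not use them.

### 1.1 OUR CONTRIBUTIONS

Our main result is the following lower bound.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Suppose that a randomized algorithm for Problem 1 with $\Delta=5$ outputs, after $n$ requests, a $(5-\varepsilon)$-approximate perfect matching with probability at least $2/3$. Then $\mu>n^{1.001}$.*

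Below ratio $3$, almost quadratic memory is necessary.

**Theorem 2** *Fix $\varepsilon,\delta\in(0,1)$ and let $n$ be sufficiently large. Suppose that a randomized algorithm for Problem 1 with $\Delta=3$ outputs, after $n$ requests, a $(3-\varepsilon)$-approximate perfect matching with probability at least $2/3$. Then $\mu>n^{2-\delta}$, even if server–server distances remain available for free.*

Both theorems allow unlimited computation, unlimited temporary space within a step, and free random bits. They apply in particular to algorithms that compute a transport plan in one pass over a metric cost matrix. They also apply to streams of explicit points in $\ell_\infty^n$, because the map $p\mapsto(d(p,s))_{s\in S}$ preserves every distance to a server.

To show that the constant in Theorem 1 cannot be raised, we include an algorithm that works for every prefix of the request sequence.

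**Theorem 3** *For every $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm for Problem 1 that uses $n\cdot\mathrm{poly}(\varepsilon^{-1}\log(n\Delta))$ bits and, with probability at least $1-1/n$, outputs a $(5+\varepsilon)$-approximate matching after every arrival. It does not read server–server distances.*

A standard spanner gives ratio $3+\varepsilon$ with $\widetilde O(n^{3/2})$ bits (Section 2). Together these results determine the optimal ratio in two ranges of memory.

**Corollary 1** *For $5\le\Delta\le\mathrm{poly}(n)$, the infimum of the constant ratios achievable for Problem 1 with $O(n^{1+\delta})$ bits is $5$ if $0<\delta<0.001$, and is $3$ if $1/2<\delta<1$.*

We have not optimized the exponent $1.001$, and the range $0.001\le\delta\le1/2$ is not covered by Corollary 1. Our lower bounds concern finding a matching. We prove none for estimating its cost.

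### 1.2 RELATED WORK

Seth et al. build on the static algorithm of Agarwal & Sharathkumar (2014). Both papers optimize time. Most work on streaming transport concerns estimating the cost in geometric spaces (Andoni et al., 2009; Chen et al., 2022). In general metrics, streaming spanners (Feigenbaum et al., 2005) give ratio $O(1/\delta)$ with $\widetilde O(n^{1+\delta})$ bits. Becker et al. (2021) obtain ratio $1+\varepsilon$ using multiple passes. Chen, Khanna & Tan (2023) study MST and TSP in metric streams and explain why lower bounds for graph streams do not readily transfer to them.

Lower bounds for streaming maximum matching use graphs that decompose into induced matchings, following Goel, Kapralov & Khanna (2012). Kapralov (2013) settled the semi-streaming ratio for vertex arrivals using unbalanced, multi-stage instances. Assadi, Jiang & Xiang (2026) recently settled it for edge arrivals. Encoding edges and non-edges as distances $1$ and $3$ turns a graph into a metric, but this encoding cannot produce a gap above $3$.

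Our graphs adapt known constructions. Nearly orthogonal directions come from Fischer et al. (2002), and the graph in Section 4 is a variant of the geometric construction of Alon, Moitra & Sudakov (2012). Assadi et al. (2025) use polynomially dense graphs of a related kind for load balancing. Assadi & Sundaresan (2023) hide permutations along induced matchings. Our decoys are reminiscent of the dynamic-stream instances of Assadi et al. (2016). The main new ingredient is a metric with two hidden shifts, in which different parts of the distance matrix expose different information.

### 1.3 OVERVIEW OF TECHNIQUES

A request placed on a server effectively deletes that server at no cost. We call such a request a *blocker*. For Theorem 2, the first requests encode a dense union of induced matchings. Blockers then delete all servers outside one of these matchings, and the algorithm cannot have stored enough about each of them.

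Going beyond ratio $3$ is harder. An algorithm that knows the server metric can move each request to its nearest server and lose only a factor of $3$. So the server metric must itself be hard to remember. However, every blocker shows the algorithm a full row of that metric again, at a time when the algorithm knows more about which servers will survive.

**Two Hidden Shifts.** We replace each vertex by a copy of $\mathbb Z_K^2$ and shift both coordinates along each edge. A request can find a server at distance $3$ by learning either shift. We delete servers in two rounds so that it learns neither. The first shift appears only in the initial requests, before the algorithm knows which first shifts will matter. The second shift is exposed in the first round of deletions, before the algorithm knows which second shifts will matter. The relevant second shifts do not appear in the second round.

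**Decoys.** The algorithm could still store sums of shifts and subtract those revealed in the second round. We prevent this by leaving a small random set of servers undeleted. An information inequality shows that these decoys defeat every encoding, linear or otherwise.

## 2 PRELIMINARIES

We write $w(M)$ for the cost of a matching and $\mathrm{OPT}$ for the optimal cost. The notation $\log$ means $\log_2$.

**Spanners.** Divide the request–server edges into length classes $\{0\}$ and $[\lambda^h,\lambda^{h+1})$. Keep an arriving edge unless its endpoints are already joined by at most $2k-1$ kept edges of its class. The kept edges of a class have girth greater than $2k$, so there are $O(n^{1+1/k})$ of them (Althöfer et al., 1993). Distances stretch by a factor of at most $\lambda(2k-1)$. Taking $k=2$ and $\lambda=1+\varepsilon/3$ gives the $(3+\varepsilon)$-approximation used in Corollary 1.

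**Information.** We use two standard facts.

**(F1)** If $X$ is uniform on $K$ values and independent of $W$, a guess computed from $(\Sigma,W)$ equals $X$ with probability at most $(1+I(X;\Sigma\mid W))/\log K$. This is Fano's inequality.

**(F2)** If $X_1,X_2,\dots$ are independent given $W$, then $\sum_k I(X_k;\Sigma\mid W)\le I(X_1,X_2,\dots;\Sigma\mid W)\le H(\Sigma)$.

The next lemma accounts for the decoys.

**Lemma 1** *Let $(X_b)_{b\in V}$ be independent, and let $\Sigma$ be a function of them with $H(\Sigma)\le\mu$. Independently, let $U$ contain each element of $V$ independently with probability $\eta>0$. Then*
$$\sum_{b\in V} I\big(X_b;\Sigma \,\big|\, U,\ X_{V\setminus(U\cup\{b\})}\big)\le \mu/\eta .$$

***Proof.*** For $W\subseteq V\setminus\{b\}$, put $h_b(W)=I(X_b;\Sigma\mid X_W)$. By independence this equals $I(X_b;\Sigma,X_W)$, so it is nondecreasing in $W$.

Draw independent uniform $\tau_b\in[0,1]$, and let $W_b(t)=\{b'\ne b:\tau_{b'}>t\}$. The chain rule, applied in decreasing order of $\tau$, gives
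$$\mu\ \ge\ \sum_b h_b(W_b(\tau_b))\ \ge\ \sum_b \mathbf 1[\tau_b\le\eta]\,h_b(W_b(\eta)).$$
The set $W_b(\eta)$ is independent of $\tau_b$ and is distributed as $V\setminus(U\cup\{b\})$. Taking expectations proves the lemma. $\square$

**The Form of the Instances.** Let $\alpha\in\{3,5\}$ and $\gamma=\varepsilon/400$. Both constructions use a bipartite graph $(A,B,E)$ with $|A|\le|B|$, a finite group $\Gamma$, and any $n\ge2|\Gamma||B|$.

There are *principal requests* $A\times\Gamma$ and servers $B\times\Gamma$, in a metric of diameter at most $\alpha$. A point $(v,\cdot)$ is said to lie *over* $v$. The remaining servers are at one extra point $o$, at distance $\alpha$ from all other points.

The instance selects a matching in $E$, with endpoint sets $A^*\subseteq A$ and $B^*\subseteq B$, and a *decoy set* $U\subseteq B$. The points over $A^*$ and $B^*$ will have a perfect matching whose edges have length $1$. The principal requests arrive first. Then one blocker arrives at each server over $B\setminus(B^*\cup U)$. Finally, requests arrive at $o$ until there are $n$ requests.

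We may assume that the output matches every blocker to its own server. Indeed, suppose the blocker at $s$ is matched to $s'\neq s$, and request $r$ is matched to $s$. Exchanging their servers does not increase the cost, since $d(r,s')\le d(r,s)+d(s,s')$. These exchanges require only the list of blockers.

After the exchanges, call a matched pair a *hit* if it joins a principal request over $A^*$ to a server over $B^*$ at distance less than $\alpha$.

**Lemma 2** *Consider a distribution of such instances in which $|A^*|\ge(1-\gamma)|A|$ always holds and $\mathbb E|U|\le\gamma|A|$. If an algorithm makes at most $\gamma|\Gamma||A|$ hits in expectation, its output is $(\alpha-\varepsilon)$-approximate with probability at most $1/5$.*

***Proof.*** By Markov's inequality, with probability at least $4/5$ we have both $|U|\le10\gamma|A|$ and at most $10\gamma|\Gamma||A|$ hits. Assume this event.

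A principal request over $A^*$ pays $\alpha$ unless it is in a hit or uses a server over $U$. Hence the output costs at least $\alpha(1-21\gamma)|\Gamma||A|$.

For comparison, use the unit-length matching over $A^*$ and $B^*$, match the blockers to their own servers, and complete the matching arbitrarily. Each remaining pair of positive cost contains a point over $A\setminus A^*$ or over $U$. Thus $\mathrm{OPT}\le(1+55\gamma)|\Gamma||A|$. The ratio is at least $\alpha(1-76\gamma)>\alpha-\varepsilon$. $\square$

By fixing the random bits, it suffices to bound the expected number of hits of every deterministic algorithm.

## 3 THE LOWER BOUND FOR RATIO FIVE

**The Graph.** Let $D$ be large and $m=\lfloor e^{0.02D}\rfloor$. Choose vectors $v_{ij}\in\{\pm1\}^D$, for $i,j\in[m]$, whose pairwise inner products have absolute value at most $0.3D$. A greedy choice works: by Hoeffding's inequality, each chosen vector excludes at most a $2e^{-0.045D}$ fraction of the cube. Put $u_i=v_{i1}$.

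Let $A=\{-1000,\dots,1000\}^{2D}$ and $B=\{-1001,\dots,1001\}^{2D}$, regarded as disjoint vertex sets. Write $a=(a^{(1)},a^{(2)})$, with $D$ coordinates in each half. Define
$$A_{ij}=\big\{a\in A:\ |\langle a^{(1)},u_i\rangle|\le0.01D,\ \ |\langle a^{(2)},v_{ij}\rangle|\le0.01D\big\},$$
$$E_{ij}=\big\{(a,\ a+(u_i,v_{ij})):\ a\in A_{ij}\big\}.$$
The sets $E_{ij}$ are disjoint matchings, and $E$ is their union. Let $B_{ij}$ be the set of endpoints of $E_{ij}$ in $B$. Write $A_i,B_i,E_i$ for the unions over $j$. An edge of $E_i$ has *class* $i$.

**Lemma 3** *For sufficiently large $D$, the following hold.*

1. *$|A_{ij}|\ge(1-\gamma)|A|$.*
2. *Every edge between $A_i$ and $B_i$ has class $i$.*
3. *Every walk of length $1$ or $3$ from $A_{ij}$ to $B_{ij}$ begins or ends with an edge of $E_{ij}$.*
4. *Two distinct vertices have at most one common neighbor.*

***Proof.*** For uniform $a\in A$, both inner products defining $A_{ij}$ have mean zero and variance $O(D)$. Chebyshev's inequality gives (1).

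If $a\in A_i$ and $b\in B_i$, then $\langle b^{(1)}-a^{(1)},u_i\rangle\ge0.98D$. For an edge of another class, this quantity is at most $0.3D$. This proves (2).

If $a\in A_{ij}$ and $b\in B_{ij}$, then $\langle b^{(2)}-a^{(2)},v_{ij}\rangle\ge0.98D$. A step from $B$ to $A$ increases the inner product with $v_{ij}$ by at most $0.3D$. So does a step from $A$ to $B$ outside $E_{ij}$. Three such steps do not suffice, which proves (3).

A four-cycle would give $v^1-v^2+v^3-v^4=0$, where the $v^k$ are the vectors $v_{ij}$ of its edges. Adjacent edges belong to different matchings, so $v^2,v^4\ne v^1$. The inner product of the left side with $v^1$ is then at least $D-0.9D>0$. This proves (4). $\square$

**The Metric.** Let $K=2^{\lceil6/\gamma\rceil}$ and $\Gamma=\mathbb Z_K^2$. Choose independent uniform elements of $\mathbb Z_K$:
$$\mathbf g=(g_{a,i})_{a\in A,\ i\in[m]},\qquad \mathbf x=(x_e)_{e\in E}.$$
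For each edge $e=ab$ of class $i$ and all $y,z\in\mathbb Z_K$, make request $(a,y,z)$ *adjacent* to server
$$(b,\ y+g_{a,i},\ z+x_e).$$
Two servers $(b,y,z)$ and $(b',y',z')$ with $b\ne b'$ are *linked* if $b$ and $b'$ have a common neighbor $a$ and one of the following holds.

**(L1)** The edges $ab$ and $ab'$ have the same class, and $y=y'$.

**(L2)** The edges $ab$ and $ab'$ have different classes, and $z-x_{ab}=z'-x_{ab'}$.

Any two distinct servers adjacent to the same request are linked.

Form a bipartite graph $\Lambda$ with the servers $B\times\Gamma$ on one side. The other side contains the principal requests, with the adjacencies above. It also contains one auxiliary vertex for each linked pair, joined to both servers of that pair. Set
$$d(p,q)=\begin{cases}\min\{\mathrm{dist}_\Lambda(p,q),4\}&\text{if $p,q$ are on the same side},\\ \min\{\mathrm{dist}_\Lambda(p,q),5\}&\text{otherwise}.\end{cases}$$

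To check the triangle inequality, consider $d(p,p')+d(p',q)$. If neither term is truncated, the sum is at least $\mathrm{dist}_\Lambda(p,q)$. Otherwise the sum is at least $4$, and it is odd when $p$ and $q$ are on opposite sides. In both cases it is at least $d(p,q)$.

We now discard the auxiliary vertices. Distinct servers in $B\times\Gamma$ are at distance $2$ if they are linked, and $4$ otherwise. A principal request is at distance less than $5$ from a server exactly when it is adjacent to that server or to a server linked to it.

**The Stream.** Independently of $\mathbf g$ and $\mathbf x$, choose $i,j\in[m]$ uniformly. Let $U$ contain each element of $B_i$ independently with probability $\eta=\gamma|A|/|B|$. The selected matching is $E_{ij}$, so $A^*=A_{ij}$ and $B^*=B_{ij}$. Requests arrive in three phases, in a fixed order within each phase.

- **Phase 1.** The principal requests arrive.
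- **Phase 2.** The blockers over $B\setminus B_i$ arrive.
- **Phase 3.** The blockers over $B_i\setminus(B_{ij}\cup U)$ arrive, followed by the requests at $o$.

Let $\Sigma_1$ and $\Sigma_2$ be the memory states after Phases 1 and 2.

### 3.1 ANALYSIS

Write $\mathbf x^{-i}=(x_e)_{e\notin E_i}$. For $b\in B_i$, let $X_b$ be the tuple of shifts $x_e$ on the class-$i$ edges at $b$. We first determine what the blockers reveal.

**Lemma 4** *The rows in Phases 2 and 3 are determined by $(i,j,U,\mathbf x)$. The rows in Phase 3 are determined by $(i,j,U,\mathbf x^{-i})$ and the tuples $X_b$ with $b\in B_i\setminus(B_{ij}\cup U)$.*

***Proof.*** Rows of requests at $o$ are fixed. The row of a blocker is determined by the links of its server, and neither (L1) nor (L2) involves $\mathbf g$. This proves the first claim.

Consider a Phase 3 blocker over $b\in B_i$. Rule (L1) involves no shift. Rule (L2) involves $x_{ab}$ and $x_{ab'}$, for edges of different classes. The shift $x_{ab}$ belongs to $\mathbf x^{-i}$ or to $X_b$. If $ab'$ had class $i$, then $a\in A_i$, and Lemma 3(2) would force $ab$ to have class $i$ as well. Hence $x_{ab'}$ belongs to $\mathbf x^{-i}$. $\square$

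Next we show that every hit identifies a hidden shift. For $v\in A_{ij}\cup B_{ij}$, let $e(v)$ be the edge of $E_{ij}$ at $v$.

**Lemma 5** *Consider a request $(a,y,z)$ with $a\in A_{ij}$ and a server $(b,y',z')$ with $b\in B_{ij}$. From this pair and $(i,j,\mathbf x^{-i})$, one can compute $\phi,\psi\in\mathbb Z_K$ such that, if the pair is at distance less than $5$, then*
$$g_{a,i}=y'-y\qquad\text{or}\qquad x_{e(a)}=\phi\qquad\text{or}\qquad x_{e(b)}=\psi .$$

***Proof.*** If the pair is adjacent, then $ab$ has class $i$ by Lemma 3(2), and the first equality holds.

Otherwise the request is adjacent to a server over some $b_1\ne b$, which is linked to $(b,y',z')$ through a common neighbor $a_1$. Put $e_1=ab_1$, $e_2=a_1b_1$ and $e_3=a_1b$. By Lemma 3(3), $e_1=e(a)$ or $e_3=e(b)$.

Suppose the link has type (L1). If $e_1=e(a)$, then $e_1$ has class $i$. If $e_3=e(b)$, then $e_2$ has class $i$, so $b_1\in B_i$, and $e_1$ has class $i$ by Lemma 3(2). In either case $y'=y+g_{a,i}$.

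Suppose the link has type (L2). Then $e_2$ and $e_3$ have different classes, and
$$z'-z=x_{e_1}-x_{e_2}+x_{e_3}.\tag{1}$$

*Case 1: $e_1=e(a)$.* The vertex $b_1$ is determined by $a$, and $a_1$ is the unique common neighbor of $b_1$ and $b$. Both $b_1$ and $b$ lie in $B_i$. If one of $e_2,e_3$ had class $i$, then $a_1\in A_i$, and both would have class $i$ by Lemma 3(2). So neither has class $i$. By (1), we may take $\phi=z'-z+x_{e_2}-x_{e_3}$.

*Case 2: $e_3=e(b)$.* The vertex $a_1\in A_i$ is determined by $b$. If $a_1=a$, then $e_1=e_2$, and we take $\psi=z'-z$. Otherwise $b_1$ is the unique common neighbor of $a$ and $a_1$. Since $e_2$ does not have class $i$, Lemma 3(2) gives $b_1\notin B_i$. Thus $e_1$ does not have class $i$ either. By (1), we may take $\psi=z'-z-x_{e_1}+x_{e_2}$.

In each case the formula is determined by $(a,b,i,j)$ and uses only shifts in $\mathbf x^{-i}$. If no walk of the stated form exists, set the corresponding value to $0$. $\square$

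**Lemma 6** *If $\mu\le\eta m|A|$, the expected number of hits is at most $\gamma K^2|A|$.*

***Proof.*** We count the matched pairs that satisfy each equality in Lemma 5.

*The first equality.* Fix $i$. By Lemma 4, the output is a function of $(\Sigma_1,\mathbf x,j,U)$, and $(j,U)$ is independent of $(\Sigma_1,\mathbf g,\mathbf x)$. Each of the $K^2$ requests over $a$ supplies at most one guess for $g_{a,i}$. By (F1), that guess is correct with probability at most
$$\frac{1+I(g_{a,i};\Sigma_1\mid\mathbf x)}{\log K}.$$
The state $\Sigma_1$ does not depend on the choice of $i$, and (F2) gives $\sum_{a,i}I(g_{a,i};\Sigma_1\mid\mathbf x)\le\mu$. Averaging over $i$, the expected number of correct guesses is at most
$$\frac{K^2}{\log K}\Big(|A|+\frac{\mu}{m}\Big).\tag{2}$$

*The other two equalities.* Condition throughout on $i$, $\mathbf g$ and $\mathbf x^{-i}$. Then $\Sigma_2$ is a function of the independent tuples $(X_b)_{b\in B_i}$, and it does not depend on $(j,U)$. For $e=ab\in E_i$, put
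$$I_e=I\big(x_e;\Sigma_2\,\big|\,U,\ X_{B_i\setminus(U\cup\{b\})}\big).$$
Applying (F2) to the edges at each $b$, and then Lemma 1, gives $\sum_{e\in E_i}I_e\le\mu/\eta$.

Fix $j$ and $e=ab\in E_{ij}$. Since $b\in B_{ij}$, Lemma 4 shows that the output is a function of $\Sigma_2$, $U$ and $X_{B_i\setminus(U\cup\{b\})}$. Each request over $a$ supplies at most one guess $\phi$ for $x_e$, and each server over $b$ supplies at most one guess $\psi$. By (F1), each of these at most $2K^2$ guesses is correct with probability at most $(1+I_e)/\log K$. Summing over $e\in E_{ij}$ and averaging over $j$, the expected number of correct guesses is at most
$$\frac{2K^2}{\log K}\Big(|A|+\frac{\mu}{\eta m}\Big).\tag{3}$$

The sum of (2) and (3) is at most $6K^2|A|/\log K\le\gamma K^2|A|$. $\square$

***Proof of Theorem 1.*** Take the largest $D$ with $2K^2|B|\le n$. Then $n=O_\varepsilon(|B|)$. We have
$$|B|=2003^{2D}\le e^{15.3D},\qquad |B|/|A|=(2003/2001)^{2D}\le e^{0.002D}.$$
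Therefore
$$\eta m|A|=\gamma m|B|\Big(\frac{|A|}{|B|}\Big)^2\ \ge\ \frac\gamma2\,|B|\,e^{0.016D}\ \ge\ \frac\gamma2\,|B|^{1.001}e^{0.0007D}.$$
This exceeds $n^{1.001}$ for large $n$. Also $\mathbb E|U|\le\eta|B|=\gamma|A|$. If $\mu\le n^{1.001}$, Lemmas 2, 3(1) and 6 bound the success probability by $1/5$. $\square$

## 4 THE LOWER BOUND FOR RATIO THREE

Here one shift and one round of blockers suffice, and we can use a much denser graph.

***Proof of Theorem 2.*** Fix a positive integer $h$ with $(2h+1)^2>(4h+1)^{2-\delta}$. Let $A=\{-h,\dots,h\}^D$, $B=\{-2h,\dots,2h\}^D$ and $K=2^{\lceil2/\gamma\rceil}$. Take the largest $D$ with $2K|B|\le n$.

*The graph.* Some Euclidean sphere centered at the origin contains at least $|A|/(h^2D+1)$ points of $A$. From these, greedily choose a set $Q$ whose pairwise squared distances exceed $4D^{2/3}$. Each choice excludes only points that differ from it in at most $4D^{2/3}$ coordinates. There are $e^{o(D)}$ such points, so $|Q|\ge|A|e^{-o(D)}$. By the choice of $h$, we have $|A||Q|\ge n^{2-\delta}$ for large $n$.

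For $v\in Q$, define
$$A_v=\{a\in A:|\langle a,v\rangle|\le D^{2/3}\},\qquad B_v=A_v+v,\qquad E_v=\{(a,a+v):a\in A_v\}.$$
Let $E$ be the union of the $E_v$. Chebyshev's inequality gives $|A_v|\ge(1-\gamma)|A|$ for large $D$.

Every edge between $A_v$ and $B_v$ lies in $E_v$. Otherwise $a'+v'=a+v$ for some $a,a'\in A_v$ and $v'\in Q\setminus\{v\}$. Since $v$ and $v'$ have equal norms, this gives the contradiction
$$2D^{2/3}\ \ge\ \langle a'-a,v\rangle=\langle v-v',v\rangle=\tfrac12\|v-v'\|^2\ >\ 2D^{2/3}.$$

*The instance.* Let $\Gamma=\mathbb Z_K$, and choose independent uniform $x_e\in\mathbb Z_K$. For each edge $e=ab$, request $(a,z)$ is at distance $1$ from server $(b,z+x_e)$. All other distances between $A\times\Gamma$ and $B\times\Gamma$ are $3$. Distinct points on the same side are at distance $2$. This is a metric, and its restriction to the servers does not depend on the shifts. Select $E_v$ for a uniform $v\in Q$, and take $U=\emptyset$.

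*The hits.* Let $\Sigma$ be the state after the principal requests. The later rows depend only on $v$, so the output is a function of $(\Sigma,v)$. A hit at request $(a,z)$ must use server $(a+v,z+x_e)$, where $e=(a,a+v)$. It therefore gives a correct guess for $x_e$. By (F1) and (F2), the expected number of hits is at most
$$\frac{K}{|Q|}\sum_{e\in E}\frac{1+I(x_e;\Sigma)}{\log K}\ \le\ \frac K{\log K}\Big(|A|+\frac\mu{|Q|}\Big).$$
If $\mu\le n^{2-\delta}$, this is at most $\gamma K|A|$, and Lemma 2 completes the proof. $\square$

## APPENDIX

## A THE MATCHING UPPER BOUND

We prove Theorem 3. At each distance scale, the algorithm selects a small set of requests and stores a sample of their edges. A spanner corrects the sampling error.

Several ingredients come from other settings. Indyk (2007) improves a logarithmic approximation by sampling. Exchange arguments for concave costs are classical in optimal transport (Gangbo & McCann, 1996). Our weight updates follow online set cover (Alon et al., 2009), and the use of effective resistances follows Spielman & Srivastava (2011).

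Assume $n,\Delta\ge2$ and $\varepsilon\le1/10$. We obtain ratio $5+O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Flows are signed, and $\|f\|_1$ denotes the total absolute flow over all edges.

### A.1 SAMPLING AT ONE SCALE

**Lemma 7** *Let $G=(A,S,E)$ be an unweighted bipartite graph with $|A|\le n$, revealed one vertex of $A$ at a time, and let $q\ge1$. One can maintain a random subgraph $H$ in $O(qn\log^2n)$ expected words with the following property. At any fixed time and for any fixed $F\subseteq E$, the demand $\sum_{ab\in F}(\mathbf 1_a-\mathbf 1_b)$ is routed by $f+f'$, where $f$ is a flow on $H$, $f'$ is a flow on $G$, and*
$$\mathbb E\|f\|_1\le5|F|,\qquad \mathbb E\|f'\|_1=O\Big(\log n\,\sqrt{|F||A|/q}\Big).$$

***Proof.*** *Construction.* Give every vertex $v$ an independent uniform rank $\theta_v\in\{0,1/n,\dots,(n-1)/n\}$. Each server $b$ keeps the edge to its current neighbor $c(b)$ of least rank.

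For each $1\le j\le\lfloor\log n\rfloor+1$, maintain server weights $\omega_j(b)$, initially $1/n$. An arriving request $a$ is *$j$-covered* if the weights $\omega_j$ of its neighbors sum to at least $1$. In that case, keep the edge to a neighbor $s_j(a)$ minimizing $\theta_b/\omega_j(b)$. Otherwise, multiply the weight of each neighbor by $1+2^{-j}$. A weight is stored as its number of multiplications.

An edge $ab$ is *$j$-heavy* if $a$ is $j$-covered and $b$ has at least $2^j$ neighbors just after $a$ arrives. Its *level* is the largest such $j$, or $0$ if there is none. Levels are deterministic and at most $\lfloor\log n\rfloor$. Independently sample and keep each edge $e$ of level $j$ with probability $p_e=\min\{1,q2^{-j}\}$.

*Space.* No weight exceeds $2$, and $(1+2^{-j})^{2^j}\ge2$. So a server has at most $2^j\log(2n)$ neighbors that are not $j$-covered. An edge of level $j$ is not $(j+1)$-heavy. Each server therefore has $O(2^j\log n)$ edges of level $j$, of which $O(q\log n)$ are sampled in expectation. This gives the space bound.

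*The flow $f$.* Let $Y_e=1/p_e$ if $e$ is sampled, and $Y_e=0$ otherwise. Edges of $F$ of level $0$ are always kept, and we route along them directly. For $e=ab\in F$ of level $j\ge1$, write $s=s_j(a)$ and $c=c(b)$. Then
$$\mathbf 1_a-\mathbf 1_b=Y_e(\mathbf 1_a-\mathbf 1_b)+(1-Y_e)\big[(\mathbf 1_a-\mathbf 1_s)+(\mathbf 1_c-\mathbf 1_b)\big]+(1-Y_e)(\mathbf 1_s-\mathbf 1_c).\tag{4}$$
Route the first two terms along the corresponding edges of $H$. Their expected contribution to $\|f\|_1$ is at most $\mathbb EY_e+2\,\mathbb E|1-Y_e|\le5$.

*Counting centers.* Let $F_j$ be the set of edges of $F$ of level $j\ge1$, and suppose it is nonempty. Then $2^j\le|A|$. Form a multigraph $C_j$ with one edge $s_j(a)c(b)$ for each $ab\in F_j$, and let $N_j$ be its number of non-isolated vertices. We use the bounds $\min\{1,y\}\le\Pr[\theta_v\le y]\le y+1/n$.

The weights $\omega_j$ only increase, and their total is at most $1+|A|2^{-j}$. For a $j$-covered request, the chosen server $s$ satisfies $\theta_s\le\omega_j(s)\ln n$ except with probability at most $1/n$. In expectation, at most $(1+|A|2^{-j})\ln n+1$ servers satisfy this inequality for the current weights.

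Similarly, a server with at least $2^j$ neighbors has $\theta_{c(b)}\le2^{-j}\ln n$ except with probability at most $1/n$. In expectation, at most $|A|2^{-j}\ln n+1$ requests have such a rank. The exceptions add at most two vertices in expectation. Hence $\mathbb EN_j=O(|A|2^{-j}\log n)$.

*The flow $f'$.* Condition on the ranks. For $e\in F_j$, let $\varphi_e$ be the unit electrical flow in $C_j$ between the endpoints of the corresponding edge. Then $\|\varphi_e\|_2^2$ is the effective resistance of that edge. By Foster's theorem, these resistances sum to the number of vertices minus the number of components, which is at most $N_j$.

The flow $\varphi=\sum_{e\in F_j}(1-Y_e)\varphi_e$ routes the last terms of (4). Its coefficients are independent, with mean zero and variance at most $2^j/q$. Thus $\mathbb E\|\varphi\|_2^2\le2^jN_j/q$. Averaging over the ranks and applying Cauchy–Schwarz gives
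$$\mathbb E\|\varphi\|_1=O\Big(\sqrt{|F_j||A|\log n/q}\Big).$$
Replace each edge of $C_j$ by its walk $s_j(a),a,b,c(b)$ in $G$. Summing over the $O(\log n)$ levels, with Cauchy–Schwarz again, gives the required $f'$. $\square$

### A.2 SELECTING REQUESTS

The error in Lemma 7 grows with $|A|$, so we must use few requests at large scales. Fix a prefix $R$ of the requests. Let $\bar d$ be the shortest-path distance in the complete bipartite graph on $R\cup S$ with lengths $d$. For $X\subseteq R$, let $\mathrm{OPT}(X)$ be the optimal cost of matching $X$ alone.

Put $\beta=\varepsilon/\log\Delta$ and $p=1-\beta$. For the analysis, let $M$ be a matching of $R$ that minimizes $\sum d(r,s)^p$. We have $y^p\le y$ for nonnegative integers $y$, and $y\le(1+\varepsilon)y^p$ for real $y\in[0,\Delta]$. Hence $w(M)\le(1+\varepsilon)\mathrm{OPT}$.

**Lemma 8** *If $(r,b)\in M$ and $0<x\le d(r,b)$, then $X=\{r'\in R:\bar d(r,r')\le x\}$ satisfies $\mathrm{OPT}(X)\ge\beta x/8$.*

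***Proof.*** Let $N$ be an optimal matching of $X$, and suppose its cost $c$ is less than $\beta x/8$. Put $t=d(r,b)$. Follow the alternating path $r_0=r,b_1,r_1,\dots$, where $(r_{k-1},b_k)\in N$ and $(r_k,b_k)\in M$.

Suppose the path reaches a server $b_k$ that equals $b$ or is unused by $M$. Reassign $r_{h-1}$ to $b_h$ for all $h\le k$. This removes $(r,b)$ and adds edges of total concave cost at most $c$. Minimality of $M$ gives $c\ge t^p\ge x/2$, a contradiction.

Otherwise the path reaches a request $r_k\notin X$. Let $\ell=\sum_{h=1}^k d(r_h,b_h)$. Then $\ell+c>x$, so $\ell\ge x/2$. Reassign $r_{h-1}$ to $b_h$ for all $h\le k$, and reassign $r_k$ to $b$. Minimality of $M$, subadditivity of $y^p$ and integrality of the distances give
$$t^p+\ell^p\le c+(t+\ell+c)^p\le(t+\ell)^p+2c .$$
The function $t^p+\ell^p-(t+\ell)^p$ is nondecreasing in both arguments, and $2-2^p\ge\beta$. Hence $2c\ge(2-2^p)(x/2)^p\ge\beta x/4$, again a contradiction. $\square$

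**The Selection Rule.** Maintain the spanner $H_0$ of Section 2 with $\lambda=2$ and $k=\lceil\log(2n)\rceil$. It has $O(n\log\Delta)$ edges and stretch at most $\sigma=4k$. Its distances $d_0$ are at least $d$ and can only decrease over time.

For each scale $t\in\{1,1+\varepsilon,(1+\varepsilon)^2,\dots\}$ with $t\le\Delta$, put $x=\varepsilon t/(5\sigma)$. When request $a$ arrives, update $H_0$ and let $Z_a$ be the set of requests within $d_0$-distance $2\sigma x$ of $a$. Add $a$ to a set $A_t$ if both of the following hold:

- no earlier member of $A_t$ is within $d_0$-distance $4\sigma x$ of $a$;
- the optimal cost of matching $Z_a$ under $d_0$ is at least $\beta x/8$.

**Lemma 9** *We have $t|A_t|\le40\sigma^2\,\mathrm{OPT}/(\beta\varepsilon)$. Moreover, if $(r,b)\in M$ and $d(r,b)\ge t$, then some $a(r)\in A_t$ satisfies $d_0(r,a(r))\le\varepsilon t$.*

***Proof.*** By the first condition and the monotonicity of $d_0$, the sets $Z_a$ for $a\in A_t$ are disjoint. Thus $\sum_{a\in A_t}\mathrm{OPT}(Z_a)\le\mathrm{OPT}$. By the second condition, each summand is at least $\beta x/(8\sigma)$. This proves the first claim.

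Take $X$ from Lemma 8, and let $a$ be its last request to arrive. A shortest $\bar d$-path from $r$ to a member of $X$ uses no request outside $X$. So when $a$ arrives, all of $X$ is within $d_0$-distance $\sigma x$ of $r$. Hence $X\subseteq Z_a$, and the second condition holds by Lemma 8. Either $a$ is selected, or an earlier selected request is within $4\sigma x$ of it. In both cases, a selected request is within $5\sigma x=\varepsilon t$ of $r$. $\square$

### A.3 COST ANALYSIS

***Proof of Theorem 3.*** At each scale $t$, apply Lemma 7 to the graph $G_t$ of pairs in $A_t\times S$ at distance at most $(1+2\varepsilon)t$. Let $\mathcal H$ be the union of $H_0$ and all the resulting subgraphs, with their true edge lengths.

After each arrival, compute a minimum-cost flow in $\mathcal H$ in which every request supplies one unit and every server absorbs at most one. An integral optimum decomposes into paths. Match the endpoints of these paths. By the triangle inequality, the matching costs no more than the flow. All flow computations, including those in the selection rule, take polynomial time and space linear in the size of the stored graph.

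It remains to exhibit a cheap feasible flow. Route the zero-length edges of $M$ through $H_0$ at no cost. Let $M_t$ be the set of edges of $M$ with length in $[t,(1+\varepsilon)t)$. For each $(r,b)\in M_t$, send one unit from $r$ to $a(r)$ through $H_0$, at cost at most $\varepsilon t$.

The pairs $(a(r),b)$ are distinct edges of $G_t$ and do not depend on the random choices. Route them by Lemma 7, and replace each edge used by $f'$ with a shortest path in $H_0$. The expected total cost is at most
$$\sum_t\Big[(5+11\varepsilon)\,t|M_t|+O\Big(\sigma\log n\,\sqrt{t|M_t|\cdot t|A_t|/q}\Big)\Big].$$
There are $T=O(\varepsilon^{-1}\log\Delta)$ scales, and $\sum_t t|M_t|\le(1+\varepsilon)\mathrm{OPT}$. By Lemma 9, the sum is at most
$$\Big(5+O(\varepsilon)+O\Big(\frac{T\sigma^2\log n}{\sqrt{\beta\varepsilon q}}\Big)\Big)\mathrm{OPT}.$$
A choice of $q=\mathrm{poly}(\varepsilon^{-1}\log(n\Delta))$ makes this $(5+O(\varepsilon))\mathrm{OPT}$.

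By Markov's inequality, the cost exceeds $1+\varepsilon$ times this bound with probability at most $1/(1+\varepsilon)$. Run $O(\varepsilon^{-1}\log n)$ independent copies and use the union of their graphs. The guarantee then holds for all $n$ prefixes with probability at least $1-1/(2n)$. Finally, the sampled edges are chosen independently. By a Chernoff bound, capping their number at a constant multiple of our bound on its expectation adds failure probability at most $1/(2n)$. $\square$
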